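\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SubOpt}{\operatorname{SubOpt}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Short Analysis of Pessimistic Policy Learning\\
with Confounding Bias and Missing Observations}
\author{Claude}
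\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang, Wang and Yang (2023) bound the sub-optimality of a pessimistic
algorithm for offline contextual bandits with a hidden confounder and records
missing not at random. We give a short, self-contained proof of their bounds,
for both instrumental and proxy variables. The weighted residuals of their
integral equations telescope to the error in the policy value. Completing a
square compares these residuals with the empirical loss. The required
concentration comes from an induction on the sample size. The proof uses no
completeness assumption, no exact solution of the integral equations, and no
form of Talagrand's inequality as a black box. We also correct a weight in the
printed statement of the proxy theorem.
\end{abstract}

\section{Introduction}

In an offline contextual bandit, a learner must choose a policy from a log of
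past decisions. The logged actions may depend on an unrecorded confounder.
Entries of the log may be lost for reasons related to their values, and many
actions may be poorly covered. \citet{chen2023} handle these defects together
with their Causal-Adjusted Pessimistic (CAP) algorithm. It fits bridge
functions to an integral equation system (IES) by a minimax loss, and it
maximizes the worst value over a level set of that loss. Their main theorems,
one for instrumental variables (IV) and one for proxy variables (PV), bound its
sub-optimality when only the optimal policy is covered.

Their proof has three stages. The first uses completeness to show that an exact
solution of the IES recovers the causal effect, and determines when such a
solution exists. The second controls the level set through two quoted localized
concentration inequalities, a rescaling of the loss, a case distinction on the
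test function, and two quadratic inequalities. The third compares each fitted
bridge function with an exact one and carries the errors through nested
conditional expectations. This leads us to ask:
\begin{center}
\emph{How much of this machinery does the sub-optimality bound need?}
\end{center}

We show that three short arguments suffice.
\textbf{First,} the coverage weights undo the missingness, so the residuals of
the IES can be added under a common measure, where the bridge functions cancel.
This one identity replaces the first and third stages (Appendices B.1--B.4, C.3
and C.4 of their paper) and removes two of their hypotheses.
\textbf{Second,} completing a square bounds the empirical loss on both sides by
the squared residual. This replaces Parts II and III of their Appendix C.1 and
gives the same threshold for the level set.
\textbf{Finally,} we prove the one deviation bound that remains, instead of
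quoting it. Beyond basic probability, the only result we use without proof is
the Efron--Stein inequality.

One weight in the printed PV theorem differs from the weight used in its proof.
We use the latter, and show by an example that this correction is necessary
(Remark~\ref{rmk:weight}).

\subsection{Related Works}

\paragraph{Pessimism and minimax estimation.}
The models, the algorithm, the weights and the bounds are due to
\citet{chen2023}. The minimax loss, and the idea of testing it on an
approximation of the projected residual, come from \citet{dikkala2020}.
\citet{lu2022} use its level sets for pessimism, and \citet{liao2026} extend
the approach to data from several domains. Our last step is the usual pessimism
argument \citep{jin2021,xie2021}.

\paragraph{Causal inference.}
It is known that a dual bridge function can replace completeness when the target
is a linear functional. See \citet{severini2012} for instruments and
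\citet{kallus2021} for proxies. Our identity combines this principle with
inverse probability weighting \citep{horvitz1952} and applies it to the whole
IES at once.

\paragraph{Localized concentration.}
The inequalities quoted by \citet{chen2023} are from \citet{foster2023} and
\citet{wainwright2019}, and both rest on Talagrand's inequality for empirical
processes. We use the offset symmetrization of \citet{liang2015}.
\citet{kanade2022} bound exponential moments of offset processes and compare
offset complexities with critical radii. Lemma~\ref{lem:replace} is in the
spirit of the infimum-convolution inequalities of \citet{maurey1991} and
\citet{samson2007}. We give a direct proof and claim no priority for the
inequality.

\subsection{Preliminaries}

\paragraph{Notations.}
We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $\E_\cD$ and
$\|\cdot\|_\cD$ for the empirical mean and norm on a sample $\cD$. A symbol
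such as $\mu(x,a)$ denotes a marginal density. A ratio of densities is a
Radon--Nikodym derivative, so its existence requires the numerator to vanish
wherever the denominator does. A class $\cF$ is star-shaped if $t\cF\subseteq\cF$
for all $t\in[0,1]$. We assume that suprema can be taken over countable
subclasses and that the maximizing policies below exist.

\paragraph{Critical radius.}
For a sample $\cD=\{\zeta_i\}_{i=1}^n$ and independent uniform signs $\sigma_i$,
let $R_nf=n^{-1}\sum_i\sigma_if(\zeta_i)$. If $\cF$ is bounded by $B$, a
critical radius of $\cF$ on $\cD$ is any $\rho>0$ such that
\[
\E_\sigma\sup\{R_nf: f\in\cF,\ \|f\|_\cD\le\rho\}\le\rho^2/B .
\]

\subsection{Roadmap}
We recall the problem in \S\ref{sec:problem} and the algorithm in
\S\ref{sec:cap}. The value identity is stated in \S\ref{sec:id}, the main
theorem in \S\ref{sec:results}, and an extension in \S\ref{sec:ext}. The entire
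proof of the main theorem is in Appendices \ref{app:id}--\ref{app:tech}.
Appendix~\ref{app:more} treats the extension and the corrected weight.

\section{Problem Formulation}\label{sec:problem}

\subsection{Observational Process}
A trial of a confounded contextual bandit (CCB) has a hidden confounder $U$, a
context $X$, side observations $O$, an action $A$ and a bounded reward $Y$.
These \emph{model variables} have the law
\[
p_{\rm ob}=p(u,x,o)\,\pi_{\rm ob}(a\mid u,x,o)\,p(y\mid u,x,o,a).
\]
The context is recorded when an indicator $R_X$ equals one, and likewise for
each side observation. Given the model variables, the indicators are
independent. An indicator is \emph{caused by} a set of variables if its
conditional success probability depends only on them. The dataset $\cD$
contains the recorded parts of $T$ independent trials. We consider two models.
In both, the reward kernel does not depend on the side observation $Z$.

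\begin{assumption}[CCB-IV]\label{asp:iv}
Here $O=Z$. The reward has the structural form $Y=f(A,X)+\epsilon$, with
$\epsilon\indep A\mid(X,U)$ and $Z\indep(U,\epsilon)\mid X$. The indicator $R_Z$
is caused by $(X,Z)$, and $R_X$ by $(A,X,Z)$.
\end{assumption}

\begin{assumption}[CCB-PV]\label{asp:pv}
Here $O=(Z,W)$, with $W\indep A\mid(U,X)$ and $Z\indep(Y,W)\mid(A,X,U)$. The
indicator $R_X$ is caused by $X$, $R_Z$ by $(U,X,A,Z)$, and $R_W$ by $(A,W,X)$.
\end{assumption}

These are the assumptions of \citet{chen2023} with completeness omitted. In the
PV model each trial also carries an independent uniform action $A'$, which we
count as a model variable.

\subsection{Interventional Process}
A policy $\pi\in\Pi$ is deployed under a given context law $\tilde p$. This
produces
\[
p^\pi_{\rm in}=\tilde p(x)\,p(u,o\mid x)\,\pi(a\mid x)\,p(y\mid u,x,o,a).
\]
The conditional average treatment effect is
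$g^*(x,a)=\int y\,p(u,o\mid x)\,p(y\mid u,x,o,a)\,du\,do\,dy$. Let
$v(g,\pi)=\E_{p^\pi_{\rm in}}[g(X,A)]$, so that the value of $\pi$ is
$v^\pi=\E_{p^\pi_{\rm in}}[Y]=v(g^*,\pi)$. Let $\pi^*$ maximize $v^\pi$ over
$\Pi$, and put $\SubOpt(\pi)=v^{\pi^*}-v^\pi$.

\section{CAP Algorithm}\label{sec:cap}

A hypothesis $h=(h_1,\dots,h_{K-1},g)\in\cH$ consists of bridge functions and a
candidate $g$ for $g^*$. The IES is the system $\cT_kh=0$ for $k=1,\dots,K$,
where
\[
\cT_kh=\E_{\mu_k}[\alpha_k(h)\mid Z_k].
\]
Here $\mu_k$ is the observational law given that the indicators in row $k$ of
the following table equal one. We have $K=2$ for IV and $K=4$ for PV.
\begin{center}
\begin{tabular}{cclll}
\hline
Model & $k$ & Residual $\alpha_k(h)$ & $Z_k$ & Indicators\\
\hline
IV & 1 & $h_1(Y,A,Z)-Y$ & $Z$ & $R_Z$\\
   & 2 & $g(X,A)-h_1(Y,A,Z)$ & $A,X,Z$ & $R_X,R_Z$\\
\hline
PV & 1 & $h_1(Y,A,X,Z)-Y$ & $A,X,Z$ & $R_X,R_Z$\\
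   & 2 & $h_2(A,W,X)-h_1(Y,A,X,Z)$ & $A,W,X,Z$ & $R_W,R_X,R_Z$\\
   & 3 & $h_3(Y,A,X,A')-h_2(A',W,X)$ & $A,W,X,A'$ & $R_W,R_X$\\
   & 4 & $g(X,A')-h_3(Y,A,X,A')$ & $X,A'$ & $R_X$\\
\hline
\end{tabular}
\end{center}
Let $\cD_k$ consist of the $T_k\ge1$ trials in which the indicators of row $k$
equal one, and let $\Theta_k$ be a star-shaped class of functions of $Z_k$. The
loss is $\cL_\cD=\sum_k\cL_{k,\cD}$, where
\[
\cL_{k,\cD}(h)=\sup_{\theta\in\Theta_k}\E_{\cD_k}[\ell_k(h,\theta)],
\qquad
\ell_k(h,\theta)=\alpha_k(h)\,\theta-\tfrac12\theta^2 .
\]
Each $\cL_{k,\cD}$ is nonnegative, since $0\in\Theta_k$. Given a threshold
$e_\cD$, CAP computes
\[
\CI=\Big\{h\in\cH:\cL_\cD(h)\le\inf_{h'\in\cH}\cL_\cD(h')+e_\cD\Big\},
\qquad
\hat\pi\in\arg\max_{\pi\in\Pi}\ \inf_{h\in\CI}v(g,\pi).
\]

\section{Causal Identification of the Optimal Value}\label{sec:id}

Pessimism requires an accurate value only at $\pi^*$, so there is no need to
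identify the function $g^*$. The coverage condition of \citet{chen2023} is
enough to control this one value.

\begin{assumption}[Coverage of $\pi^*$]\label{asp:cover}
There are functions $b_k(Z_k)\in L^2(\mu_k)$ as follows. In the IV model,
\begin{equation}\label{eq:biv}
\E_{\mu_1}[b_1\mid x,a]=\frac{\tilde p(x)\pi^*(a\mid x)}{\mu_1(x,a)},
\qquad
b_2=\frac{b_1\,\mu_1(a,x,z)}{\mu_2(a,x,z)}.
\end{equation}
In the PV model,
\begin{equation}\label{eq:bpv}
\begin{aligned}
\E_{\mu_1}[b_1\mid u,x,a]
 &=\frac{\tilde p(x)p(u\mid x)\pi^*(a\mid x)}{\mu_1(u,x,a)},
 &\qquad b_2&=\frac{b_1\,\mu_1(a,w,x)}{\mu_2(a,w,x)},\\
b_4&=\frac{\tilde p(x)\pi^*(a'\mid x)}{\mu_4(x,a')},
 & b_3&=\frac{b_4\,\mu_4(a,w,x)}{\mu_3(a,w,x)}.
\end{aligned}
\end{equation}
\end{assumption}

\begin{theorem}[Value identity]\label{thm:id}
Under Assumption \ref{asp:iv} or \ref{asp:pv}, and Assumption~\ref{asp:cover},
every bounded $h$ satisfies
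\[
v(g,\pi^*)-v^{\pi^*}=\sum_{k=1}^K\E_{\mu_k}[b_k\,\cT_kh].
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:id}.
\end{proof}

\begin{remark}[The PV weight $b_1$]\label{rmk:weight}
The equation for $b_1$ in \eqref{eq:bpv} is the one that \citet{chen2023} use in
their proof (Appendix C.4). Their theorem statement conditions on $R_Z=1$
alone, in place of $R_X=R_Z=1$. By Bayes' rule, a solution $b_1^\circ$ of the
printed equation gives the solution
\[
b_1=b_1^\circ\cdot\frac{\PP(R_X=1\mid R_Z=1)}{\PP(R_X=1\mid X)}
\]
of ours. The two agree when $R_X$ is independent of $X$. If
$\PP(R_X=1\mid X)\ge c$, our bound gives the printed one with an extra factor
$1/c$. In \S\ref{app:example} we show that the printed bound cannot hold with
constants independent of the missingness probabilities.
\end{remark}

\section{Theoretical Results}\label{sec:results}

We keep the conditions that \citet{chen2023} place on the function classes.
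Both classes may be misspecified.

\begin{assumption}[Function classes]\label{asp:class}\leavevmode
\begin{itemize}
\item[(i)] (Realizability). Some $h^*_\cH\in\cH$, with last component
$g^*_\cH$, satisfies $\sum_k\|\cT_kh^*_\cH\|_{\mu_k}^2\le\varepsilon_\cH^2$ and
$\|g^*_\cH-g^*\|_{p^\pi_{\rm in}}\le\varepsilon_\cH$ for all $\pi\in\Pi$.
\item[(ii)] (Compatibility).
$\inf_{\theta\in\Theta_k}\|\theta-\cT_kh\|_{\mu_k}\le\varepsilon_\Theta$ for all
$h\in\cH$ and all $k$.
\item[(iii)] (Regularity). The hypotheses are bounded, $|\alpha_k(h)|\le L_\alpha$
for $h\in\cH$, and $|\theta|\le L_\theta$ for $\theta\in\Theta_k$.
\end{itemize}
\end{assumption}

Given $\eta_1,\dots,\eta_K\ge0$, put $\eta^2=\sum_k\eta_k^2$ and
$\kappa_k=(2L_\alpha^2+5/4)\eta_k^2$. Let $\cE_0$ be the event that
\begin{equation}\label{eq:event}
\big|(\E_{\cD_k}-\E_{\mu_k})[\ell_k(h,\theta)]\big|
\le\tfrac38\|\theta\|_{\mu_k}^2+\kappa_k
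\qquad\text{for all $k$, $h\in\cH$ and $\theta\in\Theta_k$.}
\end{equation}
Let $\hat\rho_k$ bound the critical radii on $\cD_k$ of $\Theta_k$ and of
$\cQ_k=\{\alpha_k(h)\theta:h\in\cH,\theta\in\Theta_k\}$, with $B=L_\theta$ and
$B=L_\alpha L_\theta$ respectively. Put $\rho_k^2=\E[\hat\rho_k^2\mid T_k]$. In
particular, one may take $\rho_k$ to be the maximal critical radius over
samples of size $T_k$.

\begin{theorem}[Uncertainty quantification]\label{thm:uq}
Let Assumption~\ref{asp:class} hold.
\begin{itemize}
\item[(i)] On $\cE_0$, for all $h\in\cH$ and all $k$,
\[
\tfrac27\big(\|\cT_kh\|_{\mu_k}^2-\varepsilon_\Theta^2\big)-\kappa_k
\ \le\ \cL_{k,\cD}(h)\ \le\ 2\|\cT_kh\|_{\mu_k}^2+\kappa_k .
\]
\item[(ii)] There is a constant $C$, depending only on $L_\alpha$ and
$L_\theta$, such that $\PP(\cE_0)\ge1-2K\xi$ whenever $\xi\in(0,1)$ and
\begin{equation}\label{eq:eta}
\eta_k^2\ge C\Big(\rho_k^2+\frac{1+\log(1/\xi)}{T_k}\Big)\qquad\text{for all }k.
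\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) is proved in \S\ref{app:sandwich} and part (ii) in \S\ref{app:prob}.
\end{proof}

\begin{theorem}[Sub-optimality for CCB-IV and CCB-PV]\label{thm:main}
Let Assumption \ref{asp:iv} or \ref{asp:pv} hold, together with Assumptions
\ref{asp:cover} and \ref{asp:class}. If
$e_\cD\ge2\varepsilon_\cH^2+(2L_\alpha^2+5/4)\eta^2$, then on $\cE_0$,
\begin{equation}\label{eq:main}
\SubOpt(\hat\pi)\le\big(\varepsilon_\Theta+4\sqrt{e_\cD}\big)
\sum_{k=1}^K\|b_k\|_{\mu_k}.
\end{equation}
Under \eqref{eq:eta}, this bound holds with probability at least $1-4\xi$ in
the IV model and at least $1-8\xi$ in the PV model.
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:main}.
\end{proof}

\paragraph{Comparison with the original theorems.}
With the same threshold, \citet[\S6]{chen2023} obtain the bound
$\sum_k\|b_k\|_{\mu_k}\cdot O(\varepsilon_\Theta+\varepsilon_\cH+\sqrt{e_\cD}+\eta)$,
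which \eqref{eq:main} implies. They work on the event $\cE$ that, for all $k$,
$h$ and $\theta$,
\[
\big|(\E_{\cD_k}-\E_{\mu_k})[\alpha_k(h)\theta]\big|
 \le\eta_k(L_\alpha\|\theta\|_{\mu_k}+\eta_k),\qquad
\big|(\E_{\cD_k}-\E_{\mu_k})[\theta^2]\big|
 \le\tfrac12(\|\theta\|_{\mu_k}^2+\eta_k^2).
\]
Since $L_\alpha\eta_k\|\theta\|_{\mu_k}\le\frac18\|\theta\|_{\mu_k}^2+2L_\alpha^2\eta_k^2$,
we have $\cE\subseteq\cE_0$ for the same $\eta_k$. They also take $\eta_k$ to be
a critical radius plus a confidence term, but do not track a factor such as
$C$. Nothing is lost by our making it explicit. By the inclusion, any choice of
$\eta_k$ that gives $\cE$ probability at least $1-2K\xi$, even a data-dependent
one, gives \eqref{eq:main} with that probability too.

\section{Extended Policy Class for CCB-PV}\label{sec:ext}

\citet[\S7]{chen2023} also allow policies $\pi(a\mid x,w)$. For these, CAP
drops $A'$ and uses the residuals
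\[
h_1,\qquad h_2-h_1-Y\pi(A\mid X,W),\qquad
h_3(Y,A,X)-\sum_{a'}h_2(a',W,X),\qquad g(X)-h_3 .
\]
The sum may be an integral against a finite base measure. The algorithm builds
a level set $\CI^\pi$ for each $\pi$ and maximizes
$\inf_{h\in\CI^\pi}\E_{\tilde p}[g]$. Assumption~\ref{asp:class} is now required
for each $\pi$, with $h^*_\cH$ depending on $\pi$ and with
$\E_{p^\pi_{\rm in}}[Y\mid X]$ in place of $g^*$. The class $\cQ_k$ and the
event $\cE_0$ also range over $\pi$. The weights are given by \eqref{eq:bpv}
with the factor $\pi^*$ and the argument $a'$ deleted.

\begin{theorem}[Sub-optimality with the extended policy class]\label{thm:ext}
With these changes, Theorem~\ref{thm:main} remains true in the PV model.
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:ext}.
\end{proof}

\section{Conclusion}
The guarantee for CAP follows from a telescoping identity, a two-sided bound on
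the loss, and one exponential moment estimate. The causal model enters only
through the identity. The same proof therefore applies to any system of
conditional moment equations whose weighted residuals add up to the error in
the value of $\pi^*$.

\begin{thebibliography}{99}
\small
\bibitem[Boucheron et~al.(2013)]{blm2013}
S. Boucheron, G. Lugosi and P. Massart (2013).
\emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Chen et~al.(2023)]{chen2023}
S. Chen, Y. Wang, Z. Wang and Z. Yang (2023).
A unified framework of policy learning for contextual bandit with confounding
bias and missing observations. arXiv:2303.11187.

\bibitem[Dikkala et~al.(2020)]{dikkala2020}
N. Dikkala, G. Lewis, L. Mackey and V. Syrgkanis (2020).
Minimax estimation of conditional moment models. arXiv:2006.07201.

\bibitem[Foster and Syrgkanis(2023)]{foster2023}
D. J. Foster and V. Syrgkanis (2023).
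Orthogonal statistical learning. \emph{Ann. Statist.} 51.

\bibitem[Horvitz and Thompson(1952)]{horvitz1952}
D. G. Horvitz and D. J. Thompson (1952).
A generalization of sampling without replacement from a finite universe.
\emph{J. Amer. Statist. Assoc.} 47.

\bibitem[Jin et~al.(2021)]{jin2021}
Y. Jin, Z. Yang and Z. Wang (2021).
Is pessimism provably efficient for offline RL? \emph{ICML}.

\bibitem[Kallus et~al.(2021)]{kallus2021}
N. Kallus, X. Mao, M. Uehara and Z. Zhang.
Causal inference under unmeasured confounding with negative controls: a minimax
learning approach. arXiv:2103.14029, first posted 2021.

\bibitem[Kanade et~al.(2022)]{kanade2022}
V. Kanade, P. Rebeschini and T. Va\v{s}kevi\v{c}ius (2022).
Exponential tail local Rademacher complexity risk bounds without the Bernstein
condition. arXiv:2202.11461.

\bibitem[Liang et~al.(2015)]{liang2015}
T. Liang, A. Rakhlin and K. Sridharan (2015).
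Learning with square loss: localization through offset Rademacher complexity.
arXiv:1502.06134.

\bibitem[Liao et~al.(2026)]{liao2026}
J. Liao, H. Ren and Z. Yang (2026).
Transportable offline reinforcement learning in presence of unmeasured
confounding. arXiv:2610.38253.

\bibitem[Lu et~al.(2022)]{lu2022}
M. Lu, Y. Min, Z. Wang and Z. Yang (2022).
Pessimism in the face of confounders: provably efficient offline reinforcement
learning in partially observable Markov decision processes. arXiv:2205.13589.

\bibitem[Maurey(1991)]{maurey1991}
B. Maurey (1991). Some deviation inequalities.
\emph{Geom. Funct. Anal.} 1, 188--197.

\bibitem[Meir and Zhang(2003)]{meir2003}
R. Meir and T. Zhang (2003).
Generalization error bounds for Bayesian mixture algorithms.
\emph{J. Mach. Learn. Res.} 4, 839--860.

\bibitem[Samson(2007)]{samson2007}
P.-M. Samson (2007).
Infimum-convolution description of concentration properties of product
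probability measures, with applications.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43.

\bibitem[Severini and Tripathi(2012)]{severini2012}
T. A. Severini and G. Tripathi (2012).
Efficiency bounds for estimating linear functionals of nonparametric regression
models with endogenous regressors. \emph{J. Econometrics} 170.

\bibitem[Wainwright(2019)]{wainwright2019}
M. J. Wainwright (2019).
\emph{High-Dimensional Statistics}. Cambridge University Press.

\bibitem[Xie et~al.(2021)]{xie2021}
T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal (2021).
Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}.
\end{thebibliography}

\appendix

\section{Proof of the Value Identity}\label{app:id}

Suppose that an indicator is caused by $S$. By Bayes' rule, conditioning on it
multiplies the law of the model variables by a function of $S$. Hence
conditional laws given any variables that include $S$ are unchanged, and the
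ratio of the two joint laws equals the ratio of their $S$-marginals. The
definitions of $b_2$ and $b_3$ therefore say that
\begin{equation}\label{eq:ipw}
b_2\mu_2=b_1\mu_1\quad\text{in both models},\qquad
b_3\mu_3=b_4\mu_4\quad\text{in the PV model},
\end{equation}
as signed measures on all the model variables. Since $b_k$ is a function of
$Z_k$, the sum in Theorem~\ref{thm:id} equals
$\Sigma:=\sum_k\E_{\mu_k}[b_k\alpha_k(h)]$.

\paragraph{CCB-IV.}
By \eqref{eq:ipw}, $h_1$ cancels and $\Sigma=\E_{\mu_1}[b_1(Z)(g(X,A)-Y)]$. The
structural equation gives $g^*(x,a)=f(a,x)+\E[\epsilon\mid X=x]$. Thus, under
$p_{\rm ob}$,
\[
\E[Y-g^*(X,A)\mid X,Z]=\E[\epsilon\mid X,Z]-\E[\epsilon\mid X]=0 .
\]
This also holds under $\mu_1$, because $R_Z$ is caused by $(X,Z)$. So
$\Sigma=\E_{\mu_1}[b_1(g-g^*)]$, which is $v(g,\pi^*)-v^{\pi^*}$ by
\eqref{eq:biv}.

\paragraph{CCB-PV.}
By \eqref{eq:ipw}, $h_1$ and $h_3$ cancel and
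\[
\Sigma=\E_{\mu_1}\big[b_1\,(h_2(A,W,X)-Y)\big]
      +\E_{\mu_4}\big[b_4\,(g(X,A')-h_2(A',W,X))\big].
\]
By the two independence conditions, the law of $(W,Y)$ given $(U,X,A,Z)$ is
$p(w\mid u,x)\,p(y\mid u,x,w,a)$ under $p_{\rm ob}$, and hence under $\mu_1$.
This kernel does not involve $z$. Integrating out $z$ with \eqref{eq:bpv} shows
that $b_1\mu_1$ and $p^{\pi^*}_{\rm in}$ have the same marginal on
$(U,X,A,W,Y)$. Likewise, the marginal of $b_4\mu_4$ on $(X,A',W)$ is
$\tilde p(x)\pi^*(a'\mid x)p(w\mid x)$, which is the law of $(X,A,W)$ under
$p^{\pi^*}_{\rm in}$. So $h_2$ cancels as well:
\[
\Sigma=\E_{p^{\pi^*}_{\rm in}}[h_2-Y]+\E_{p^{\pi^*}_{\rm in}}[g-h_2]
      =v(g,\pi^*)-v^{\pi^*}. \tag*{$\square$}
\]

\section{Proof of the Main Results}

\subsection{Proof of Theorem \ref{thm:uq}(i)}\label{app:sandwich}
Put $r=\cT_kh$ and work in $L^2(\mu_k)$. Since
$\E_{\mu_k}[\ell_k(h,\theta)]=\langle r,\theta\rangle-\frac12\|\theta\|^2$, on
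$\cE_0$ we have
\[
\langle r,\theta\rangle-\tfrac78\|\theta\|^2-\kappa_k
\le\E_{\cD_k}[\ell_k(h,\theta)]
\le\langle r,\theta\rangle-\tfrac18\|\theta\|^2+\kappa_k .
\]
The right side is at most $2\|r\|^2+\kappa_k$. At the test function
$\frac47\theta\in\Theta_k$, the left side equals
$\frac27(\|r\|^2-\|r-\theta\|^2)-\kappa_k$. Take the supremum over $\theta$ and
use compatibility. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
The upper bound in Theorem~\ref{thm:uq}(i) gives
$\cL_\cD(h^*_\cH)\le2\varepsilon_\cH^2+\sum_k\kappa_k\le e_\cD$. The losses are
nonnegative, so $h^*_\cH\in\CI$ and every $h\in\CI$ has
$\cL_{k,\cD}(h)\le2e_\cD$. Since $\kappa_k\le e_\cD$, the lower bound then gives
\[
\|\cT_kh\|_{\mu_k}\le\varepsilon_\Theta+\sqrt{21e_\cD/2}
\qquad\text{for all }h\in\CI .
\]
We now use, in order, realizability with $h^*_\cH\in\CI$, the definition of
$\hat\pi$, and Theorem~\ref{thm:id} with Cauchy--Schwarz:
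\[
v^{\hat\pi}+\varepsilon_\cH
\ge\inf_{h\in\CI}v(g,\hat\pi)
\ge\inf_{h\in\CI}v(g,\pi^*)
\ge v^{\pi^*}-\big(\varepsilon_\Theta+\sqrt{21e_\cD/2}\big)\sum_k\|b_k\|_{\mu_k}.
\]
This yields \eqref{eq:main}, because $\varepsilon_\cH\le\sqrt{e_\cD/2}$,
$\|b_K\|_{\mu_K}\ge\E_{\mu_K}[b_K]=1$ and $\sqrt{21/2}+\sqrt{1/2}<4$. The
probability statement is Theorem~\ref{thm:uq}(ii). \qed

\subsection{Proof of Theorem \ref{thm:uq}(ii)}\label{app:prob}
We use the three lemmas of \S\ref{app:tech}. Fix $k$ and condition on which
trials belong to $\cD_k$. They form an i.i.d.\ sample of size $n=T_k$ from
$\mu_k$. Write $P=\E_{\mu_k}$, $P_n=\E_{\cD_k}$ and $\ell=\ell_k(h,\theta)$. For
$s\in\{-1,1\}$, let
\[
\Delta=\sup_{h,\theta}\big\{s(P_n-P)\ell-\tfrac38P\theta^2\big\}.
\]
Put $L=L_\alpha+L_\theta$ and $\lambda=1/(32L^2)$. Since
$|\ell|\le L|\theta|\le L^2$, the function $f=\lambda s\ell$ satisfies
$|f|\le\frac12$ and $2f^2\le\lambda\theta^2/16$. Lemma~\ref{lem:replace}, with
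constants $-\lambda n(sP\ell+\frac38P\theta^2)$, gives
\begin{align*}
\frac1{\lambda n}\log\E e^{\lambda n\Delta}
&\le\E\sup_{h,\theta}\big\{s(P_n-P)\ell-\tfrac38P\theta^2
      +\tfrac1{16}(P_n+P)\theta^2\big\}\\
&=\E\sup_{h,\theta}\big\{(P_n-P)\psi-\tfrac18(P_n+P)\theta^2\big\},
      \qquad\psi:=s\ell+\tfrac3{16}\theta^2,\\
&\le2\,\E\sup_{h,\theta}\big\{R_n\psi-\tfrac18P_n\theta^2\big\}.
\end{align*}
The last step is symmetrization. By Jensen's inequality, we may replace $P$ by
the mean $P_n'$ over an independent copy of the sample. Swapping each point with
its copy at random inserts signs in $(P_n-P_n')\psi$ and leaves
$(P_n+P_n')\theta^2$ unchanged. The supremum is then at most the sum of two
suprema with the same law.

Now $\psi=sq+\beta\theta^2$, where $q=\alpha_k(h)\theta\in\cQ_k$,
$q^2\le L_\alpha^2\theta^2$ and $|\beta|\le1$. Give half of the offset to each
term, absorb $s$ into the signs, and apply Lemma~\ref{lem:contract} to
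$x\mapsto\beta x^2$, which is $2L_\theta$-Lipschitz on $[-L_\theta,L_\theta]$.
The last bound is then at most
\[
2\,\E\sup_{q\in\cQ_k}\Big\{R_nq-\frac{P_nq^2}{16L_\alpha^2}\Big\}
+4L_\theta\,\E\sup_{\theta\in\Theta_k}\Big\{R_n\theta-\frac{P_n\theta^2}{32L_\theta}\Big\}
\le C_0\rho_k^2+\frac{64L^2}{n}.
\]
Here we applied Lemma~\ref{lem:radius} to the two star-shaped classes,
conditionally on the sample, and $C_0=36+2/(L_\alpha L_\theta)+8/L_\theta^2$.
Take $C=\max\{C_0,64L^2\}$. By Markov's inequality, with probability at least
$1-\xi$,
\[
\Delta\le C_0\rho_k^2+\frac{64L^2+32L^2\log(1/\xi)}{n}\le\eta_k^2\le\kappa_k .
\]
A union bound over the $2K$ pairs $(s,k)$ finishes the proof. \qed

\section{Technical Results}\label{app:tech}

\begin{lemma}[Exponential moment of a supremum]\label{lem:replace}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ with law $P$. For $t$ in a countable set,
let $c_t$ be uniformly bounded constants and let $|f_t|\le\frac12$. Put
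$\tilde f_t=f_t+2f_t^2+2Pf_t^2$. Then
\[
\log\E\exp\sup_t\Big\{c_t+\sum_{i=1}^nf_t(\zeta_i)\Big\}
\le\E\sup_t\Big\{c_t+\sum_{i=1}^n\tilde f_t(\zeta_i)\Big\}.
\]
\end{lemma}
\begin{proof}
By monotone convergence, we may assume that the index set is finite. For $n=1$,
let $G=\max_t\{c_t+f_t(\zeta)\}$ be attained at $\tau=\tau(\zeta)$, and let $G'$
be the same maximum for an independent copy $\zeta'$. Then
$G-G'\le f_\tau(\zeta)-f_\tau(\zeta')\le1$, so $G-\E G\le1$. Since
$e^x\le1+x+x^2$ for $x\le1$, and $\Var G=\E(G-G')_+^2$,
\[
\log\E e^G\le\E G+\Var G
\le\E\big[G+2f_\tau(\zeta)^2+2f_\tau(\zeta')^2\big]
=\E\big[c_\tau+\tilde f_\tau(\zeta)\big].
\]
This proves the case $n=1$. For $n>1$, let
$H=\max_t\{c_t+\sum_{i<n}\tilde f_t(\zeta_i)+f_t(\zeta_n)\}$. Let $\E_n$
integrate $\zeta_n$ and let $\E_{<n}$ integrate the other variables. By the
induction hypothesis with $\zeta_n$ fixed, the left side of the lemma is at most
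\[
\log\E_n\exp(\E_{<n}H)\le\E_{<n}\log\E_ne^H,
\]
where we used the convexity of $F\mapsto\log\E_ne^F$. Now apply the case $n=1$
to $\zeta_n$.
\end{proof}

The next lemma is the Ledoux--Talagrand contraction principle in the form given
by \citet{meir2003}. We recall its proof.

\begin{lemma}[Contraction]\label{lem:contract}
Let $c_t$ and $a_{t,i}$ be uniformly bounded reals, and let $\varphi$ be
$M$-Lipschitz on an interval containing all $a_{t,i}$. Then
\[
\E_\sigma\sup_t\Big\{c_t+\sum_i\sigma_i\varphi(a_{t,i})\Big\}
\le\E_\sigma\sup_t\Big\{c_t+M\sum_i\sigma_ia_{t,i}\Big\}.
\]
\end{lemma}
\begin{proof}
Treat one sign at a time, absorbing the other terms into $c_t$. For one sign,
twice the left side is
$\sup_{t,t'}\{c_t+c_{t'}+\varphi(a_t)-\varphi(a_{t'})\}
\le\sup_{t,t'}\{c_t+c_{t'}+M|a_t-a_{t'}|\}$.
By symmetry in $t$ and $t'$ the absolute value can be dropped, which leaves
twice the right side.
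\end{proof}

\begin{lemma}[Offset complexity and critical radius]\label{lem:radius}
Let $\cF$ be star-shaped and bounded by $B$, with critical radius $\rho$ on a
sample $\cD$ of size $n$. For every $\gamma>0$,
\[
\E_\sigma\sup_{f\in\cF}\big\{R_nf-\gamma\|f\|_\cD^2\big\}
\le\frac{\rho^2}{B}+\frac1{4\gamma}\Big(\frac{\rho^2}{B^2}+\frac2n\Big).
\]
\end{lemma}
\begin{proof}
Let $V=\sup\{R_nf:f\in\cF,\ \|f\|_\cD\le\rho\}\ge0$, so that
$\E_\sigma V\le\rho^2/B$. Scaling $f$ into this ball gives
$R_nf\le V(1+\|f\|_\cD/\rho)$. Hence
$R_nf-\gamma\|f\|_\cD^2\le V+V^2/(4\gamma\rho^2)$.

The Efron--Stein inequality \citep[Theorem 3.1]{blm2013} states that
$\Var V\le\sum_i\E(V-V^{(i)})_+^2$, where $V^{(i)}$ is $V$ with $\sigma_i$
replaced by an independent copy $\sigma_i'$. Let $f$ attain $V$, passing to the
closure of the ball in $\mathbb R^n$ if necessary. Then
$V-V^{(i)}\le(\sigma_i-\sigma_i')f(\zeta_i)/n$, so $\Var V\le2\rho^2/n$. Thus
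$\E_\sigma V^2\le\rho^4/B^2+2\rho^2/n$, and the claim follows.
\end{proof}

\section{Further Results for CCB-PV}\label{app:more}

\subsection{Proof of Theorem \ref{thm:ext}}\label{app:ext}
Let $m$ be the measure $\tilde p(x)p(u,w\mid x)p(y\mid u,x,w,a)$, with $a$
distributed according to the base measure on actions. As in \S\ref{app:id},
\eqref{eq:ipw} holds, $b_1\mu_1$ has marginal $m$ on $(U,X,A,W,Y)$, and
$b_4\mu_4$ has marginal $\tilde p(x)p(w\mid x)$ on $(X,W)$. So for every $\pi$,
\[
\Sigma=\int\big(h_2-y\,\pi(a\mid x,w)\big)\,dm+\E_{\tilde p}[g]-\int h_2\,dm
      =\E_{\tilde p}[g]-v^\pi .
\]
The proof of Theorem~\ref{thm:uq} does not use the form of the residuals, so it
applies with the index $(h,\pi)$ in place of $h$. Now repeat \S\ref{app:main}
with $\inf_{h\in\CI^\pi}\E_{\tilde p}[g]$ in place of $\inf_{h\in\CI}v(g,\pi)$.
\qed

\subsection{An Example for Remark \ref{rmk:weight}}\label{app:example}
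Let $U,Z,W$ be constant, $R_Z=R_W=1$, and $\delta=T^{-2/3}$. Let $X$ be uniform
on $\{0,1\}$, let $A$ be an independent Bernoulli$(\delta)$ variable, and set
$Y=A$. The context is recorded with probability $\delta$ if $X=0$, and always
if $X=1$. Let $\tilde p$ be the point mass at $0$, and let $\Pi$ contain the two
constant policies. Let $\cH$ consist of the two hypotheses
\[
h^\pm=\big(Y,\ g^\pm(X,A),\ g^\pm(X,A'),\ g^\pm\big),\qquad
g^+(x,a)=a,\qquad g^-(x,a)=(2x-1)a,
\]
and let $\Theta_k$ contain all functions of $Z_k$ bounded by $2$. Completeness
is trivial, $h^+$ solves the IES, and $\varepsilon_\cH=\varepsilon_\Theta=0$.
The classes lie in spaces of bounded dimension, and $T_k\ge T/3$ with
probability tending to one. For fixed $\xi$ we may then take $\eta$ and
$\sqrt{e_\cD}$ of order $T^{-1/2}$.

With probability at least $1-T\delta^2\to1$, no trial has $X=0$, $A=1$ and
$R_X=1$. Both hypotheses then have zero loss, so CAP chooses action $0$ and
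$\SubOpt(\hat\pi)=1$. The printed weights are
$b_1^\circ=b_2^\circ=(2/\delta)\mathbf 1\{x=0,a=1\}$. Their norms are at most
$2$, because $\mu_1(X=0,A=1)=\delta^2/(1+\delta)$ and $\mu_2=\mu_1$. The norms
of $b_3$ and $b_4$ are at most $2/\sqrt\delta$. The printed bound would
therefore be $O((\delta T)^{-1/2})=O(T^{-1/6})$, a contradiction. In contrast,
the weight in \eqref{eq:bpv} has $\|b_1\|_{\mu_1}\ge1/\delta$.

\end{document}
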